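\documentclass[11pt]{article}

\usepackage{natbib}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\renewcommand{\vec}{\mathbf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\bdelta}{\boldsymbol{\delta}}

\title{Guaranteeing Reachability in Recommender Systems\\ with Few and Discrete Ratings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how much control users need in order to reach every item in a matrix factorization recommender. Curmei, Dean, and Recht showed that one extra latent dimension makes all items reachable without changing any prediction. For a model of dimension $d$, their result requires arbitrary real ratings of $d+1$ action items that satisfy a rank condition. We show that any two action items suffice with the same single extra dimension, and that this is optimal. We then turn to rating scales with $L$ values. With $m$ items, $n$ users, and bounded predictions, two extra dimensions and $(\sqrt{\log_L m}+O(\sqrt{\log 2n}))^2$ action items per user make every item reachable by every user. The leading term $\log_L m$ is optimal, and so is the overall order $\log(mn)$. With only one extra dimension, more than $m/6$ action items can be necessary. Finally, we determine the rate at which reachability must perturb the scores that follow non-strategic ratings.
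\end{abstract}

\section{Introduction}

People influence what a recommender shows them by rating content, but the means they are given are modest. An interface displays a handful of items and accepts a few possible responses to each, such as stars or thumbs. An item is \emph{reachable} if some choice of these responses causes it to be recommended. It is natural to ask whether an accurate model can make its whole catalog reachable through so narrow a channel.

\citet[Proposition~3]{curmei2021} gave a positive answer for a much wider channel. They add one coordinate to a matrix factorization model of dimension $d$ with distinct item factors, leaving all predictions unchanged. Every item then becomes reachable for any user who can assign arbitrary real ratings to a \emph{rich} set of action items, meaning one whose extended factors span $\R^{d+1}$. This takes at least $65$ action items for the models audited in that paper, whereas the audits allow at most $20$, with bounded ratings.

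Our contribution is to determine how narrow the channel can be (Table~\ref{tbl:summary}). In Section~\ref{sec:continuous}, we replace $d+1$ rich action items by any two, in the same dimension $d+1$, and extend the guarantee to ordered slates. Section~\ref{sec:discrete} treats finite rating scales and contains our main result, Proposition~\ref{prop:main}: two extra dimensions give full reachability with logarithmically many ratings per user. Both sections end with lower bounds. Finally, Section~\ref{sec:update} considers a stricter notion of accuracy, which also covers the scores computed after a user has acted.

\begin{table}[t]
\caption{Conditions under which all target items can be made reachable with no change in predictions. The single-user row assumes distinct predicted scores, and the last row assumes bounded predictions.}
\label{tbl:summary}
\begin{center}
\begin{small}
\begin{tabular}{l|llll}
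\toprule
 & Ratings & Users & Dimension & Action items \\
\midrule
\citet{curmei2021} & real & all & $d+1$ & $d+1$, rich \\
Proposition~\ref{prop:two} & real, near the predictions & all & $d+1$ & any $2$ \\
Proposition~\ref{prop:single} & $L$ values & one & $d+1$ & $\lceil \log_L(\#\text{targets})\rceil$ \\
Proposition~\ref{prop:main} & $L$ values & all & $d+2$ & $(\sqrt{\log_L m}+O(\sqrt{\log 2n}))^2$ \\
\bottomrule
\end{tabular}
\end{small}
\end{center}
\end{table}

\subsection{Related Work}

\citet{dean2020} introduced reachability for deterministic recommenders and related it to the convex hull of the item factors. Their sufficient condition for passing from item availability to user recourse also asks for as many mutable ratings as latent dimensions. \citet{curmei2021} defined the stochastic version that we use. Later work extends the metric to several rounds of interaction \citep{sharma2024} and evaluates the controllability of black-box systems \citep{zhou2026}. These works audit given models. We know of no earlier strengthening of the construction of \citet{curmei2021}.

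A related literature asks which outputs a low-rank model can produce when its input vector is unrestricted, in classification \citep{grivas2022,grivas2024} and in retrieval \citep{bangachev2026}. It is classical that the moment curve in dimension $2k$ exposes every set of $k$ points, and that Radon's theorem rules out smaller dimensions \citep{gale1963}. We use both facts in Section~\ref{sec:continuous}. In our problem the predictions are prescribed, and a user can move only along the factors of a few other items.

Discrete ratings lead to random subset sums. \citet{lueker1998} showed that the subset sums of $O(\log(1/\epsilon))$ random numbers approximate a whole interval to within $\epsilon$. We borrow his method of tracking the measure of the approximated set, in a form close to that of \citet{dacunha2022}. Sharp thresholds for related partitioning and balancing problems are due to \citet{borgs2001} and \citet{chen2022}. We need the sharp leading constant for all targets at once, together with control of a second sum and of user-dependent offsets, so we prove the required statement in full.

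\section{Reachability in Equivalent Models}\label{sec:setting}

\subsection{Matrix Factorization Setting}

We adopt the setting of \citet{curmei2021}. There are $n$ users and $m\geq2$ items, and ratings lie in a set $\calR\subseteq\R$. A model of dimension $d$ consists of $P\in\R^{n\times d}$ and $Q\in\R^{m\times d}$, with rows $\vec p_u$ and $\vec q_j$. The predicted ratings of user $u$ are $\vec s_u=Q\vec p_u$.

Each user has a set $A=A_u$ of $K\geq1$ \emph{action items} and a disjoint set of \emph{target items}. In our lower bounds, all non-action items are targets. An \emph{action} is a vector $\vec a\in\calR^A$ of ratings. The system responds with one gradient step of size $\alpha>0$ on the user factor, which gives the updated scores
\begin{equation}\label{eq:update}
\phi_u(\vec a)=\vec s_u+\alpha\,QQ_A^\top(\vec a-\vec s_{u,A})\:.
\end{equation}
Here the subscript $A$ selects rows. A target $j$ is then recommended with probability proportional to $\exp(\beta\phi_{uj}(\vec a))$. The \emph{max reachability} $\rho^\star(u,j)$ is the supremum of this probability over actions.

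\begin{definition}[Margin]
An action \emph{reaches target $j$ with margin} $\Gamma$ if $\phi_{uj}(\vec a)\geq\phi_{ul}(\vec a)+\Gamma$ for all other targets $l$. The target is \emph{reachable} if some action reaches it with positive margin.
\end{definition}

Margin $\Gamma$ gives $\rho^\star(u,j)\geq1-me^{-\beta\Gamma}$, while an unreachable target has $\rho^\star(u,j)\leq1/2$ for all $\beta>0$. Thus $j$ is reachable exactly when $\rho^\star(u,j)\to1$ as $\beta\to\infty$, which is the conclusion obtained by \citet{curmei2021}. Results that hold for every $\Gamma$ give more: max reachability arbitrarily close to $1$ at any fixed $\beta>0$.

\subsection{Adding Latent Dimensions}

\begin{definition}[Equivalent models]
A model $(\tilde P,\tilde Q)$ is \emph{equivalent} to $(P,Q)$ if $\tilde P\tilde Q^\top=PQ^\top$. We write $\tilde\phi_u$ for its updated scores.
\end{definition}

Equivalent models are equally accurate. By~\eqref{eq:update}, their updated scores differ only through the Gram matrix $\tilde Q\tilde Q^\top$. All of our constructions modify this matrix in the following way.

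\begin{lemma}\label{lem:lift}
Let $\omega>0$, and let $Z$ be a matrix with $m$ rows such that $\mathrm{rank}\,[\,Q~~Z\,]\leq d'$. Then there is an equivalent model of dimension $d'$ with Gram matrix $\omega^2QQ^\top+ZZ^\top$.
\end{lemma}

\begin{proof}
Let $Q'=[\,\omega Q~~Z\,]$ and $P'=[\,P/\omega~~0\,]$. Let the columns of $U$ be an orthonormal basis of the row space of $Q'$, so that $Q'UU^\top=Q'$. Take $\tilde Q=Q'U$ and $\tilde P=P'U$, padded with zero columns if necessary.
\end{proof}

\section{Reachability with Continuous Ratings}\label{sec:continuous}

In this section, we show that the number of action items need not depend on the latent dimension. We then check that neither the number of action items nor the dimension can be reduced further.

\subsection{Two Action Items Suffice}

It costs no extra effort to treat several recommendations at once.

\begin{definition}[Slate]
A \emph{$k$-slate} is a list $(j_1,\dots,j_k)$ of distinct targets. An action reaches it with margin $\Gamma$ if, for each $l\leq k$, the updated score of $j_l$ exceeds that of every target outside $\{j_1,\dots,j_l\}$ by at least $\Gamma$. It is reachable if this holds for some action and some $\Gamma>0$.
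\end{definition}

\begin{proposition}\label{prop:two}
Suppose that the item factors are distinct, and let $k\geq1$ and $\Gamma,\varepsilon>0$. There is an equivalent model of dimension $d+2k-1$ with the following property. For every user, every set $A$ of at least $2k$ action items, and every $k$-slate, some $\vec a\in\R^A$ with $\|\vec a-\vec s_{u,A}\|_\infty\leq\varepsilon$ reaches the slate with margin $\Gamma$.
\end{proposition}

\begin{proof}
Since the rows of $Q$ are distinct, there is a $\vec w$ for which $\vec x=Q\vec w$ has distinct entries. Let $Z$ have rows
\[\vec z_j=(x_j,\,x_j^2,\,\dots,\,x_j^{2k-1},\,x_j^{2k}+H)\in\R^{2k}\:.\]
The determinant of any $2k$ rows is affine in $H$, and its slope is a nonzero Vandermonde determinant up to sign. We may therefore fix $H$ so that any $2k$ rows are linearly independent. The first column of $Z$ lies in the column space of $Q$. For every $\lambda>0$, Lemma~\ref{lem:lift} thus gives an equivalent model of dimension $d+2k-1$ with Gram matrix $QQ^\top+\lambda^2ZZ^\top$.

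Fix a user, an action set, and a slate. Let $f_0$ be the polynomial of degree less than $k$ with $f_0(x_{j_l})=-l$ for $l\leq k$, and put
\[f(x)=f_0(x)-M\prod_{l=1}^k(x-x_{j_l})^2\:.\]
For large $M$, we have $f(x_j)\leq-k-1$ for all items $j$ outside the slate. Let $\vec y$ list the coefficients of $x,\dots,x^{2k}$ in $f$, so that $\vec z_j^\top\vec y-f(x_j)$ does not depend on $j$. Because $Z_A$ has rank $2k$, some $\bdelta$ satisfies $Z_A^\top\bdelta=\vec y$. The action $\vec a=\vec s_{u,A}+\bdelta/\lambda$ gives
\[\tilde\phi_u(\vec a)=\vec s_u+\frac{\alpha}{\lambda}QQ_A^\top\bdelta+\alpha\lambda Z\vec y\:.\]
As $\lambda\to\infty$, this action tends to $\vec s_{u,A}$ and its margin tends to infinity. There are finitely many users, action sets, and slates, so one value of $\lambda$ serves them all.
\end{proof}

The case $k=1$ gives the conclusion of \citet{curmei2021} in the same dimension, with two action items and no richness condition. It also applies when $\calR$ is a bounded interval whose interior contains the predicted ratings of the action items. When $\calR=\R$, rescaling $\tilde Q$ and inversely rescaling $\tilde P$ does not change the attainable scores, so the item factors can be kept as short as desired.

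\subsection{Limits on Action Items and Dimension}

Both parameters in Proposition~\ref{prop:two} are optimal, even if the other one is unrestricted.

\begin{proposition}\label{prop:radon}
Let $\calR=\R$, and consider a user with at least $2k+1$ targets. In an equivalent model of dimension $d'$, some $k$-slate is unreachable if either
\begin{enumerate}
\item[(a)] $K\leq2k-1$ and the predicted ratings of the user are all equal, or
\item[(b)] $d'\leq d+2k-2$, both $P$ and $Q$ have rank $d$, and $2k+1$ targets have collinear factors $\vec q_j$.
\end{enumerate}
\end{proposition}

\begin{proof}
In each case we find $2k+1$ targets and points $\vec y_j$ in an affine space of dimension at most $2k-1$ such that, for each action, the updated scores are an affine function of $\vec y_j$. In case (a), take $\vec y_j=\tilde Q_A\tilde{\vec q}_j\in\R^K$. In case (b), take $\vec y_j=\tilde{\vec q}_j$. Indeed, $\vec q_j=M\tilde{\vec q}_j$ for $M=(P^\top P)^{-1}P^\top\tilde P$. This matrix has rank $d$, so the preimage of a line has dimension $d'-d+1\leq2k-1$.

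By Radon's theorem, the $2k+1$ points split into two parts whose convex hulls meet. No affine function is strictly larger on all of one part than on all of the other. The smaller part has at most $k$ items, and a slate that begins with them is unreachable.
\end{proof}

\section{Reachability with Discrete Ratings}\label{sec:discrete}

The actions in Proposition~\ref{prop:two} require fine precision. If $\calR$ has only $L$ values, then a user has $L^K$ actions and can reach at most $L^K$ targets. In this section, we attain this counting bound exactly for one user, and then approach it with a single model shared by many users.

\subsection{A Single User}

\begin{proposition}\label{prop:single}
Consider a user with $N$ targets whose predicted ratings are distinct. If $|\calR|^K\geq N$, then all of these targets are reachable in some equivalent model of dimension $d+1$. If $|\calR|^K<N$, no model of any dimension has this property.
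\end{proposition}

\begin{proof}
The second statement is the counting bound. For the first, we construct a vector $\vec v\in\R^m$. Pick $N$ distinct actions, and choose $\vec v_A$ so that $t=\alpha\vec v_A^\top(\vec a-\vec s_{u,A})$ takes distinct values $t_1<\dots<t_N$ on them. If the Gram matrix were $\vec v\vec v^\top$, target $j$ would have updated score $s_{uj}+tv_j$.

Choose nonzero $b_l\in(t_l,t_{l+1})$ for $l<N$. The negative $b_l$ precede the positive ones. We can therefore number the targets $1,\dots,N$ so that $s_{ul}-s_{u,l+1}$ has the sign of $b_l$, by letting the predictions rise to their maximum and then fall. Set $v_1=0$ and $v_{l+1}=v_l+(s_{ul}-s_{u,l+1})/b_l$, so that $v_{l+1}>v_l$. Set any remaining entries to zero. Then
\[(s_{u,l+1}+tv_{l+1})-(s_{ul}+tv_l)=(v_{l+1}-v_l)(t-b_l)\:.\]
At $t=t_j$, this is positive for $l<j$ and negative for $l\geq j$, so $j$ is the unique top target. These finitely many strict inequalities persist for the Gram matrix $\omega^2QQ^\top+\vec v\vec v^\top$ when $\omega$ is small. Lemma~\ref{lem:lift} provides the model.
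\end{proof}

For example, six five-star ratings suffice for a catalog of the size of MovieLens 1M, and one rating suffices if $\calR$ is an interval. However, the construction treats action items and targets differently. In a shared model, one user's action items are another's targets, so every factor must serve both purposes.

\subsection{Covering with Random Sums}

We resolve this conflict by choosing the new coordinates at random. The next lemma supplies the actions that we will need. Logarithms without a base are natural.

\begin{lemma}\label{lem:cover}
Let $\{0,1\}\subseteq\calR\subseteq[0,1]$ with $|\calR|=L<\infty$. There is a constant $C$, depending only on $\calR$, for which the following holds. Let $m\geq2$, $B\geq1$, $\eta\in(0,1)$, and
\begin{equation}\label{eq:K}
\sqrt K\geq\sqrt{\log_L m}+CB\sqrt{\log(2/\eta)}\:.
\end{equation}
Let $\theta_1,\dots,\theta_K$ satisfy $|r-\theta_i|\leq B$ for all $r\in[0,1]$. Draw $\sigma_i\in\{-1,1\}$ and $t_i\in[-1,1]$ uniformly and independently, and define
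\[X(\vec a)=\sum_{i=1}^K\sigma_i(a_i-\theta_i),\qquad Y(\vec a)=\sum_{i=1}^K\sigma_it_i(a_i-\theta_i)\:.\]
With probability at least $1-\eta/2$, for every $\xi\in\{-1,1\}$ and $t\in[-1,1]$ there is an $\vec a\in\calR^K$ with
\[\xi X(\vec a)\geq1\quad\text{and}\quad|Y(\vec a)-tX(\vec a)|\leq\frac1{8mK}\:.\]
\end{lemma}

\begin{proof}
The plan is to spend $\lceil\log_Lm\rceil$ ratings on producing many distinct values of $Y$ with the same value of $X$. The remaining ratings fill the gaps between these values and move them into position.

Let $\epsilon=1/(16mK)$ and $D=\lceil C_0B\sqrt{K\log(2/\eta)}\rceil$, where $C_0$ is sufficiently large in terms of $\calR$. Let $C=10^5C_0$. Then~\eqref{eq:K} gives $m\leq L^K$ and
\begin{equation}\label{eq:D}
D\geq C_0\sqrt{K\log2},\qquad D\geq C_0\log(2/\eta),\qquad K-\log_Lm\geq5\cdot10^4D\:.
\end{equation}
The last inequality uses $K-\log_Lm\geq\sqrt K(\sqrt K-\sqrt{\log_Lm})$.

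Split the indices in advance into a \emph{seed block} $S$ of size $\lceil\log_Lm\rceil$, a \emph{sign block} of size $6D$ or $6D+1$, and disjoint pairs. Designate $32D$ \emph{growth pairs} and $32D$ \emph{filling pairs}. The remaining $N\geq10^4D$ pairs are \emph{shift pairs}. Let $c_i$ be the average of $\calR$ for $i\in S$, and $c_i=1/2$ otherwise. Then
\[(X,Y)=(X_0,Y_0)+\sum_i\sigma_i(a_i-c_i)\,(1,t_i),\qquad(X_0,Y_0)=\sum_i\sigma_i(c_i-\theta_i)\,(1,t_i)\:.\]
By Hoeffding's inequality, $|X_0|,|Y_0|\leq D$ except with probability $4\exp(-D^2/(2B^2K))$.

Outside $S$ we use only the ratings $0$ and $1$, so we are free to set each $\sigma_i(a_i-c_i)$ to $\pm1/2$. Within a pair $(i,i')$ we always choose opposite signs. The pair then contributes $0$ to $X$ and $\pm W/2$ to $Y$, where $W=t_i-t_{i'}$ is its \emph{weight}. The weights are independent of each other and of the seed block. Each has density $(2-|w|)/4$ on $[-2,2]$.

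\emph{Step 1: seeds.} A seed is a vector in $\calR^S$. There are $M=L^{|S|}\in[m,Lm]$ seeds, and we write $(X_S,Y_S)$ for the contribution of a seed to the sum above. For any fixed signs and positions, a uniformly random seed gives $X_S$ and $Y_S$ mean zero and variance at most $K/4$. By Chebyshev's inequality, at least $M/2$ seeds have $|X_S|,|Y_S|\leq\sqrt K$. The value of $X_S$ is determined by how often each combination of sign and rating occurs, so it takes at most $(K+1)^{2L}$ values. Hence there are a number $x^*\in[-D,D]$ and a unit interval $I\subseteq[-D,D]$, depending only on the seed block, such that
\[M'\geq\frac{M}{6\sqrt K\,(K+1)^{2L}}\]
seeds have $X_S=x^*$ and $Y_S\in I$. Call these seeds \emph{good}.

Let $\kappa$ be the smallest gap in $\calR$. Two distinct seeds have values of $Y_S$ within $\epsilon$ of each other with probability at most $\epsilon/\kappa$. This follows by conditioning on everything except one $t_i$ at which the seeds differ. The expected number of ordered pairs of seeds that are this close, equal seeds included, is at most $M+M^2\epsilon/\kappa\leq(1+L/\kappa)M$. Except with probability $(1+L/\kappa)e^{-D}$, there are at most $Me^D$ such pairs.

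Divide $I$ into cells of length $\epsilon$, and let $F$ be the union of the cells that contain $Y_S$ for some good seed. By Cauchy--Schwarz there are at least $M'^2/(Me^D)$ such cells. Using~\eqref{eq:D}, the measure of $F$ satisfies
\[|F|\geq\frac{e^{-D}}{576K^2(K+1)^{4L}}\geq e^{-2D}\:.\]

\emph{Step 2: growth.} Reveal the growth weights one at a time, and for each weight $W$ replace $F$ by $F\cup((F+W)\cap I)$. Let $f$ be the current measure of $F$ and $h\in[0,f]$ its increase. The density of $W$ is at least $1/4$ on $[-1,1]$, so conditionally on the past,
\[\E h=\int_{I\setminus F}\Prob(W\in y-F)\,dy\geq\frac{f(1-f)}4\:.\]
Since $1/(f+h)\leq1/f-h/(2f^2)$, it follows that
\[\E\left[\frac1{f+h}-1\right]\leq\frac78\left(\frac1f-1\right)\:.\]
After all $32D$ steps, $\E|I\setminus F|\leq\E[1/|F|-1]\leq e^{-4D}e^{2D}$. Thus $|I\setminus F|\leq e^{-D}$ except with probability $e^{-D}$. Every point of $F$ is within $\epsilon$ of the value $Y_S$ of a good seed plus a subset sum of growth weights.

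\emph{Step 3: filling.} Call a filling pair \emph{short} if $|W|\leq1/4$, an event of probability $15/64$. By Hoeffding's inequality, at least $D$ filling pairs are short except with probability $e^{-D}$. Given which pairs are short, their weights are independent with densities at most $3$.

Let $J$ be the closed middle half of $I$, and fix $y\in J$. A short weight has $y-W\in I$, so $y-W\notin F$ with probability at most $3e^{-D}$. Take a grid in $J$ with spacing $\epsilon$. The probability that some grid point $y$ has $y-W\notin F$ for all short weights is at most
\[16mK\,(3e^{-D})^D\leq e^{-D}\:,\]
where we used $m\leq L^K$ and $D^2\geq C_0^2K\log2$. Outside this event, \emph{every} point of $J$ is within $2\epsilon$ of the value $Y_S$ of a good seed plus a subset sum of growth and filling weights.

\emph{Step 4: shifting.} Call a shift pair \emph{useful} if $1/4\leq|W|\leq1/2$, an event of probability $13/64$. By Hoeffding's inequality, at least $N/8$ shift pairs are useful except with probability $e^{-D}$. Choose the signs of the other shift pairs greedily, so that their total contribution to $Y$ lies in $[-1,1]$. Now flip the useful pairs one by one from $-|W|/2$ to $|W|/2$. The total contribution of the shift pairs moves from at most $1-N/64$ to at least $N/64-1$, in steps of at most $1/2$. It can therefore be placed in any closed subinterval of $[-76D,76D]$ of length $1/2$.

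\emph{Step 5: choosing the action.} The exceptional events above have total probability at most
\[4\exp(-D^2/(2B^2K))+(5+L/\kappa)e^{-D}\leq\eta/2\:.\]
Suppose that none occurs, and fix $\xi$ and $t$. In the sign block, set every $\sigma_i(a_i-c_i)$ to $\xi/2$. All good seeds and all choices for the pairs now give the same value of $X$, and $D\leq\xi X\leq6D$.

Provisionally let each growth and filling pair contribute $-W/2$. Let $Y_1$ be the sum of these contributions, that of the sign block, and $Y_0$. Then $|Y_1|\leq64D+4D+D$, so the interval $tX-Y_1-J$ lies in $[-76D,76D]$. By Step 4, we can place the contribution $Y_2$ of the shift pairs in this interval, which means that $tX-Y_1-Y_2\in J$. Flipping a growth or filling pair adds its weight to $Y$. Step 3 therefore provides a good seed and a set of flips for which $|Y-tX|\leq2\epsilon=1/(8mK)$.
\end{proof}

\subsection{One Model for Many Users}

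Let $r_-<r_+$ be the smallest and largest ratings, and define
\[B=\max\left\{1,\ \max_{u,\,i,\,r\in\calR}\frac{|r-s_{ui}|}{r_+-r_-}\right\}\:.\]
In particular, $B=1$ whenever the predictions lie in $[r_-,r_+]$. This number is the only feature of the original model that affects how many action items we need.

\begin{proposition}\label{prop:main}
Let $\calR$ consist of $L\geq2$ values. There is a constant $C$, depending only on $\calR$, for which the following holds. Let $(P,Q)$ be any model, let $\Gamma>0$ and $\eta\in(0,1)$, and suppose that each user has $K$ action items, where
\[K\geq\left(\sqrt{\log_Lm}+CB\sqrt{\log(2/\eta)}\right)^2\:.\]
Then there is a random equivalent model of dimension $d+2$ in which each user, with probability at least $1-\eta$, can reach all targets with margin $\Gamma$. Its distribution does not depend on which action items the users have.
\end{proposition}

\begin{proof}
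Let $g=1/(2mK)$ and $\tau^2=g^2/(2BK)$. Give the items independent uniform signs $\sigma_j$. Independently, draw $t_1,\dots,t_m$ uniformly from $[-1,1]$, conditioned on being pairwise at least $g$ apart. Let $Z$ have rows
\[\vec z_j=\sigma_j\left(1-\tau^2t_j^2/2,\ \tau t_j\right)\:,\]
which lie on two opposite parabolic arcs. We use the model of Lemma~\ref{lem:lift} with Gram matrix $QQ^\top+\lambda ZZ^\top$, for a large $\lambda$.

We first bound the effect of the conditioning. Let $\pi_l$ be the probability that $l$ independent uniform points are pairwise at least $g$ apart. For $l<m$ we have $\pi_{l+1}\geq(1-mg)\pi_l$, and hence
\[\pi_m\geq\left(1-\frac1{2K}\right)^K\pi_{m-K}\geq\frac{\pi_{m-K}}2>0\:.\]
Before conditioning, an event that involves only $K$ given items is independent of the separation of the other $m-K$. Conditioning therefore multiplies its probability by at most $\pi_{m-K}/\pi_m\leq2$.

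Fix a user. Express ratings and predictions on the normalized scale $r\mapsto(r-r_-)/(r_+-r_-)$, and let $\theta_i$ be the normalized predictions. By the previous paragraph, the conclusion of Lemma~\ref{lem:cover} holds for the action items with probability at least $1-\eta$. In that event, every target $j$ has an action with
\[\sigma_jX\geq1,\qquad|Y-t_jX|\leq g/4\:.\]
For this action let $V=\sum_{i\in A}\sigma_it_i^2(a_i-\theta_i)$, so that $|V|,|Y|\leq BK$ and
\[\vec w:=\sum_{i\in A}(a_i-\theta_i)\vec z_i=\left(X-\tau^2V/2,\ \tau Y\right)\:.\]
The updated score of any item $l$ exceeds its value in the original model by $\alpha\lambda(r_+-r_-)\vec z_l^\top\vec w$.

Consider $l\neq j$. If $\sigma_l=\sigma_j$, then $|t_j-t_l|\geq g$ gives
\begin{align*}
\frac{(\vec z_j-\vec z_l)^\top\vec w}{\tau^2}
&=\frac{\sigma_jX}2(t_j-t_l)^2+\sigma_j(t_j-t_l)(Y-t_jX)+\frac{\sigma_j\tau^2V}4(t_j^2-t_l^2)\\
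&\geq\frac{g^2}4-\frac{\tau^2BK}4=\frac{g^2}8\:.
\end{align*}
If $\sigma_l=-\sigma_j$, then
\begin{align*}
(\vec z_j-\vec z_l)^\top\vec w
&=\left(2-\frac{\tau^2}2(t_j^2+t_l^2)\right)\sigma_j\left(X-\frac{\tau^2V}2\right)+\sigma_j\tau^2(t_j+t_l)Y\\
&\geq1-\frac52\tau^2BK\geq\frac12\:.
\end{align*}
In both cases the gap is at least $\tau^2g^2/8$. The updated scores of the original model are bounded over the finitely many users, action sets, and actions. A single deterministic choice of $\lambda$ therefore ensures margin $\Gamma$.
\end{proof}

Taking $\eta=1/(2n)$, one draw of the model serves all users at once with probability at least $1/2$, provided that
\begin{equation}\label{eq:all}
K\geq\left(\sqrt{\log_Lm}+CB\sqrt{\log4n}\right)^2\:.
\end{equation}
For bounded $B$, the right side is $O(\log(mn))$, and it is $(1+o(1))\log_Lm$ when $n=m^{o(1)}$. Alternatively, fix $\eta$. By averaging, $\log_Lm+O(\sqrt{\log m})$ action items suffice for a $1-\eta$ fraction of the users, however many there are. The action sets may be chosen from user histories or from the top predictions, since neither depends on the random draw.

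\subsection{Limits on Shared Models}

Compared with the single-user case, \eqref{eq:all} involves the number of users, and the model has a second extra dimension. We now show that both differences are unavoidable.

\begin{proposition}\label{prop:limits}
In each of the following cases, there are a model with $d=1$ and $B=1$ and action sets of size $K$ with the stated property.
\begin{enumerate}
\item[(a)] If $\calR$ is finite, $m\geq2K+1$, and $n\geq4^K$, then every equivalent model leaves some user with an unreachable target.
\item[(b)] If $\calR=\{-1,1\}$, $m\geq6K$, and $n\geq K+1$, then every equivalent model of dimension $d+1$ leaves some user with an unreachable target, although the item factors are distinct.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), we use the standard example of a hypergraph that is not two-colorable. Let all predictions equal $r_-$. Choose a pool of $2K-1$ items other than items $1$ and $2$, and make each $K$-subset of the pool the action set of some user. In an equivalent model with Gram matrix $G$,
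\[\tilde\phi_{u1}(\vec a)-\tilde\phi_{u2}(\vec a)=\alpha\sum_{i\in A}(G_{1i}-G_{2i})(a_i-r_-)\:.\]
For some $K$ items in the pool, the coefficients $G_{1i}-G_{2i}$ are all nonnegative or all nonpositive. The corresponding user cannot reach item $2$ in the first case, or item $1$ in the second.

For (b), let $R=3\cdot K!$ and give item $j$ the factor $x_j=R^{j-m}$. User $u\in\{1,\dots,K\}$ has factor $0$ and action set $\{1,\dots,K-1,b_u\}$, where $b_u=K-1+u$. The other users have factor $1$ and any action sets. Let $T=\{2K,\dots,6K\}$, a set of $4K+1$ targets shared by the first $K$ users. Suppose that these users can reach all of $T$ in an equivalent model of dimension $2$.

The predictions of user $K+1$ show that $\vec x$ lies in the column space of $\tilde Q$. After a rotation and a positive rescaling, the rows of $\tilde Q$ thus have the form $(x_j,v_j)$. For $u\leq K$, the updated scores are a positive multiple of
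\[X(\vec a)x_j+Y(\vec a)v_j,\qquad\text{where }(X(\vec a),Y(\vec a))=\sum_{i\in A_u}a_i(x_i,v_i)\:.\]
Since $R\geq3$, we have $a_{b_u}X(\vec a)\in[x_{b_u}/2,\,3x_{b_u}/2]$. Define $t(\vec a)=Y(\vec a)/X(\vec a)$.

Let $I_j^+$ be the interval of those $t$ for which $j$ is the unique maximizer of $x_j+tv_j$ over $T$, and define $I_j^-$ likewise for the minimizer. An action that reaches $j$ has $t(\vec a)\in I_j^+\cup I_j^-$. If $t\in I_j^+$ and $t'\in I_j^-$, subtraction gives $(t-t')(v_j-v_l)>0$ for all $l\in T\setminus\{j\}$. Then $v_j$ is the unique maximum or minimum of $\vec v$ on $T$. Hence at most two items have both intervals nonempty, and some $2K$ items each have exactly one nonempty interval, all of the same type. These intervals are disjoint. Relabel them from left to right as $I_{-K},\dots,I_{-1},I_1,\dots,I_K$, and fix $t_0$ with $\sup I_{-1}\leq t_0\leq\inf I_1$.

User $u\leq K$ has actions $\vec a,\vec a'$ with $t(\vec a)\in I_u$ and $t(\vec a')\in I_{-u}$. Negating an action does not change $t$, so we may assume that $a_{b_u}=a'_{b_u}=1$. The differences $w_u=t(\vec a)-t(\vec a')$ are positive and increase with $u$. Moreover,
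\[h_u:=\sum_{i<K}(a_i-a_i')(v_i-t_0x_i)=X(\vec a)\,(t(\vec a)-t_0)+X(\vec a')\,(t_0-t(\vec a'))\]
lies in $[x_{b_u}w_u/2,\,3x_{b_u}w_u/2]$. It follows that $h_1>0$ and $h_{u+1}\geq(R/3)h_u=K!\,h_u$.

On the other hand, the $K$ vectors $((a_i-a_i')/2)_{i<K}$, one per user, lie in $\{-1,0,1\}^{K-1}$. By Cramer's rule they satisfy a nontrivial integer relation with coefficients at most $(K-1)!$ in absolute value. The $h_u$ satisfy the same relation. If $u$ is the last index with a nonzero coefficient, then $u>1$ and $h_u\leq(K-1)!\,(K-1)\,h_{u-1}<K!\,h_{u-1}$, a contradiction.
\end{proof}

Part (a) and the counting bound show that, for $n\leq2^{m-1}$, order $\log(mn)$ action items are needed in the worst case, whatever the dimension. This matches~\eqref{eq:all}. Part (b) shows that the second extra dimension gives an exponential saving: for $n=m$ and binary ratings, it reduces the worst-case number of action items from more than $m/6$ to $O(\log m)$.

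\section{Accuracy After the Update}\label{sec:update}

Equivalent models agree before a user acts, but they may respond very differently to ordinary ratings. This applies both to the construction of \citet{curmei2021} and to those above. In this section, we show that logarithmically many extra dimensions allow the response to be nearly preserved as well. The reason is that $K$ small effects add up to order $K$ when a user aligns their signs, and to order $\sqrt K$ otherwise. The same mechanism underlies the linear explanation of adversarial examples \citep{goodfellow2015}.

Here $\calR$ is any set with smallest and largest elements $r_-<r_+$, and each user has $K$ action items. Let $\Delta$ be an upper bound on $|\phi_{uj}(\vec a)-\phi_{ul}(\vec a)|$ over all users, targets, and actions in the original model.

\begin{proposition}\label{prop:update}
There is an absolute constant $C$ for which the following holds. Let $\Gamma>0$, $\eta\in(0,1)$, and $K\geq CB^2\log(mn/\eta)$. One can append $d_0=\lceil C\log(m/\eta)\rceil$ random columns to $Q$, and zero columns to $P$, so that with probability at least $1-\eta$ all users can reach all targets with margin $\Gamma$. Furthermore, for each fixed user $u$, target $j$, and action $\vec a$,
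\[\E\left(\tilde\phi_{uj}(\vec a)-\phi_{uj}(\vec a)\right)^2\leq\frac{144B^2(\Delta+\Gamma)^2}K\:.\]
\end{proposition}

\begin{proof}
Let $\vec z_1,\dots,\vec z_m$ be independent standard Gaussian vectors in $\R^{d_0}$, and write $\delta_i=(a_i-s_{ui})/(r_+-r_-)$. Append a common multiple of $\vec z_j$ to each $\vec q_j$, chosen so that
\[\tilde\phi_{uj}(\vec a)-\phi_{uj}(\vec a)=\frac{12(\Delta+\Gamma)}{K\sqrt{d_0}}\sum_{i\in A}\delta_i\,\vec z_i^\top\vec z_j\:.\]
For fixed $\vec a$ and $j\notin A$, the sum has second moment $d_0\|\bdelta\|_2^2\leq d_0KB^2$. This proves the last claim.

To reach $j$, the user rates $i$ as $r_+$ if $\vec z_i^\top\vec z_j>0$, and as $r_-$ otherwise. Fix another target $l$, and let $c>0$ denote a small absolute constant. By Bernstein's inequality, except with probability $6e^{-cd_0}$, both $\|\vec z_j\|_2^2$ and $\|\vec z_l\|_2^2$ lie in $[3d_0/4,5d_0/4]$ and $|\vec z_j^\top\vec z_l|\leq d_0/4$. Condition on such $\vec z_j,\vec z_l$, and let $\vec h=\vec z_j-\vec z_l$. The variables $\delta_i\vec z_i^\top\vec h$ for $i\in A$ are independent, with mean
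\[\frac1{\sqrt{2\pi}}\cdot\frac{\vec z_j^\top\vec h}{\|\vec z_j\|_2}\geq\sqrt{\frac{d_0}{10\pi}}\geq\frac{\sqrt{d_0}}6\:.\]
Since $|\delta_i|\leq B$ and $\|\vec h\|_2^2\leq3d_0$, they have sub-Gaussian norm $O(B\sqrt{d_0})$. By Hoeffding's inequality for sub-Gaussian variables \citep[Chapter~2]{vershynin2018}, their sum is at least $K\sqrt{d_0}/12$ except with probability $2e^{-cK/B^2}$. In that case $j$ gains at least $\Delta+\Gamma$ on $l$, and so leads by at least $\Gamma$. The total failure probability is at most $6m^2e^{-cd_0}+2nm^2e^{-cK/B^2}\leq\eta$ for large $C$.
\end{proof}

When $B$, $\Delta$, and $\Gamma$ are bounded, ratings chosen without reference to the new coordinates thus produce the original scores up to a mean squared error of $O(1/K)$. No number of extra dimensions gives a better rate.

\begin{proposition}\label{prop:update_lower}
Suppose that $B=1$, and that targets $j,l$ of user $u$ satisfy $\phi_{uj}(\vec a)\leq\phi_{ul}(\vec a)-\Delta_0$ for all actions, where $\Delta_0\geq0$. Suppose that $u$ can reach $j$ with margin $\Gamma>0$ in an equivalent model. Then for $\vec a$ uniform on $\{r_-,r_+\}^A$,
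\[\max_{i\in\{j,l\}}\E\left(\tilde\phi_{ui}(\vec a)-\phi_{ui}(\vec a)\right)^2\geq\frac{(\Delta_0+\Gamma)^2}{16K}\:.\]
\end{proposition}

\begin{proof}
With $\bdelta$ as above, \eqref{eq:update} shows that $(\tilde\phi_{uj}-\phi_{uj})-(\tilde\phi_{ul}-\phi_{ul})=\vec y^\top\bdelta$ for a fixed $\vec y\in\R^A$. The action that reaches $j$ has $\|\bdelta\|_\infty\leq1$ and $\vec y^\top\bdelta\geq\Delta_0+\Gamma$. Hence $\|\vec y\|_2^2\geq(\Delta_0+\Gamma)^2/K$. For the uniform action, $\vec y^\top\bdelta$ has variance $\|\vec y\|_2^2/4$. The claim follows from $(x-x')^2\leq2x^2+2x'^2$.
\end{proof}

\section{Discussion}

We have shown that the control a user needs for full reachability does not have to grow with the complexity of the preference model. With continuous ratings, two action items suffice. With discrete ratings and bounded predictions, most users need barely more ratings than it takes to name an item. No prediction has to change in either case.

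These results describe what model design makes possible, and they share the assumption of \citet{curmei2021} that users act with full knowledge of the model. The constant in Proposition~\ref{prop:main} is large, so the bound is of asymptotic interest. The low-dimensional constructions can also make scores very sensitive to individual ratings. Proposition~\ref{prop:update} limits the effect on ordinary ratings, at the price of more dimensions.

Several questions remain. We do not know whether the $\sqrt{\log m}$ correction to the counting bound is necessary, or what the best leading constant is when $n$ is polynomial in $m$. Our analysis also covers only a single gradient step. It would be useful to have similar guarantees for least-squares updates and for repeated interaction.

\begin{thebibliography}{99}

\bibitem[Bangachev et~al.(2026)]{bangachev2026}
Kiril Bangachev, Guy Bresler, Jonathan Kogan, and Yury Polyanskiy.
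\newblock Is dimensionality a barrier for retrieval models?
\newblock \emph{arXiv:2605.23556}, 2026.

\bibitem[Borgs et~al.(2001)]{borgs2001}
Christian Borgs, Jennifer Chayes, and Boris Pittel.
\newblock Phase transition and finite-size scaling for the integer partitioning problem.
\newblock \emph{Random Structures \& Algorithms}, 19(3--4):247--288, 2001.

\bibitem[Chen et~al.(2022)]{chen2022}
Xi~Chen, Yaonan Jin, Tim Randolph, and Rocco~A. Servedio.
\newblock Average-case subset balancing problems.
\newblock In \emph{ACM-SIAM Symposium on Discrete Algorithms}, pages 743--778, 2022.

\bibitem[Curmei et~al.(2021)]{curmei2021}
Mihaela Curmei, Sarah Dean, and Benjamin Recht.
\newblock Quantifying availability and discovery in recommender systems via stochastic reachability.
\newblock In \emph{International Conference on Machine Learning}, 2021. arXiv:2107.00833.

\bibitem[da~Cunha et~al.(2022)]{dacunha2022}
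Arthur da~Cunha, Francesco d'Amore, Fr\'ed\'eric Giroire, Hicham Lesfari, Emanuele Natale, and Laurent Viennot.
\newblock Revisiting the random subset sum problem.
\newblock \emph{arXiv:2204.13929}, 2022.

\bibitem[Dean et~al.(2020)]{dean2020}
Sarah Dean, Sarah Rich, and Benjamin Recht.
\newblock Recommendations and user agency: the reachability of collaboratively-filtered information.
\newblock In \emph{Conference on Fairness, Accountability, and Transparency}, pages 436--445, 2020.

\bibitem[Gale(1963)]{gale1963}
David Gale.
\newblock Neighborly and cyclic polytopes.
\newblock In \emph{Convexity}, Proceedings of Symposia in Pure Mathematics 7, pages 225--232, 1963.

\bibitem[Goodfellow et~al.(2015)]{goodfellow2015}
Ian Goodfellow, Jonathon Shlens, and Christian Szegedy.
\newblock Explaining and harnessing adversarial examples.
\newblock In \emph{International Conference on Learning Representations}, 2015.

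\bibitem[Grivas et~al.(2022)]{grivas2022}
Andreas Grivas, Nikolay Bogoychev, and Adam Lopez.
\newblock Low-rank softmax can have unargmaxable classes in theory but rarely in practice.
\newblock In \emph{Annual Meeting of the Association for Computational Linguistics}, 2022.

\bibitem[Grivas et~al.(2024)]{grivas2024}
Andreas Grivas, Antonio Vergari, and Adam Lopez.
\newblock Taming the sigmoid bottleneck: provably argmaxable sparse multi-label classification.
\newblock In \emph{AAAI Conference on Artificial Intelligence}, 2024.

\bibitem[Lueker(1998)]{lueker1998}
George~S. Lueker.
\newblock Exponentially small bounds on the expected optimum of the partition and subset sum problems.
\newblock \emph{Random Structures \& Algorithms}, 12:51--62, 1998.

\bibitem[Sharma et~al.(2024)]{sharma2024}
Vibhhu Sharma, Shantanu Gupta, Nil-Jana Akpinar, Zachary~C. Lipton, and Liu Leqi.
\newblock A unified causal framework for auditing recommender systems for ethical concerns.
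\newblock \emph{arXiv:2409.13210}, 2024.

\bibitem[Vershynin(2018)]{vershynin2018}
Roman Vershynin.
\newblock \emph{High-Dimensional Probability}.
\newblock Cambridge University Press, 2018.

\bibitem[Zhou et~al.(2026)]{zhou2026}
Jiwen Zhou, Xiang Liu, Mingming Li, Pengbo Mo, Jiao Dai, Honglei Lv, Jizhong Han, and Songlin Hu.
\newblock Can we steer the black-box? Towards controllability-centric evaluation of recommender systems with collaborative agents.
\newblock \emph{arXiv:2607.13418}, 2026.

\end{thebibliography}

\end{document}
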